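# Exact α-mixing conditions for the consistency of recursive kernel estimators of varextropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamini, Goodarzi and Salimi proved strong consistency of a recursive kernel estimator of varextropy for bounded densities with bounded support, under the mixing rate $\alpha(k)=O(k^{-6})$. We determine which nonincreasing rates $a(k)$ guarantee consistency for all stationary sequences with finite varextropy and $\alpha(k)=O(a(k))$. The kernel may be, for instance, any symmetric density of bounded variation that is positive at zero. For bandwidths $\psi_n\asymp n^{-\gamma}$, $0<\gamma<1$, put $\kappa=2\gamma/(3-2\gamma)$. Strong consistency is guaranteed if and only if $\sum k^{\kappa-1}a(k)<\infty$, and weak consistency if and only if $a(k)=o(k^{-\kappa})$. These criteria extend to regularly varying bandwidths of index in $[-1,0)$ with $n\psi_n\to\infty$. The condition $\sum ka(k)<\infty$ is necessary and sufficient for consistency with every bandwidth such that $\psi_n\to0$ and $n\psi_n\to\infty$. A modified estimator, with harmonic weights and a logarithmic bandwidth, is strongly consistent under α-mixing with no rate.

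*Keywords:* Varextropy, Strong mixing, Recursive kernel estimator, Strong consistency.

*2020 MSC:* Primary 62G05, 62G20; Secondary 60F15.

## 1. Introduction

Let $X$ be a nonnegative random variable with density $f$ and distribution function $F$. Lad et al. [13] introduced the extropy $J(X)=-\frac12\int f^2$ as a dual of the entropy of Shannon [18]. It is the mean of $-\frac12f(X)$. Vaselabadi et al. [19] studied the corresponding variance, the varextropy

$$VJ(X)=\frac14\left[\int f^3-\Big(\int f^2\Big)^2\right],\tag{1}$$

which is finite exactly when $f\in L^3$. For independent data, Chaudhary and Gupta [6] considered estimators of varextropy, and Goodarzi [10] considered estimators of its weighted version. We work under the dependence condition of Rosenblatt [17].

**Definition 1.1.** The mixing coefficient of two σ-fields is the supremum of $|P(A\cap A')-P(A)P(A')|$ over events $A$ in the first and $A'$ in the second. For a strictly stationary sequence $(X_j)_{j\in\mathbb Z}$, let $\alpha(k)$ be the coefficient of $\sigma(X_j,j\le0)$ and $\sigma(X_j,j\ge k)$. The sequence is α-mixing if $\alpha(k)\to0$.

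A *rate* is a positive nonincreasing sequence $a(k)\to0$. We put $\alpha(0)=a(0)=1$, and extend both sequences to real $x\ge0$ by taking integer parts. Let $\mathcal M(a)$ be the class of stationary nonnegative sequences with a marginal density $f\in L^3$ and with $\alpha(k)=O(a(k))$.

Write $K_b(u)=b^{-1}K(u/b)$. The recursive density estimator of Wolverton and Wagner [22] is

$$f_n(x)=\frac1n\sum_{j=1}^nK_{\psi_j}(x-X_j).\tag{2}$$

Györfi and Masry [11] gave sufficient conditions for its strong consistency in $L^1$ and $L^2$ under dependence, and Maya et al. [15] used it to estimate extropy. Zamini et al. [23] based two estimators of (1) on it. Their main theorem gives almost sure convergence of the first when $f$ is bounded, its support is bounded, and $\alpha(k)=O(k^{-6})$.

Estimating (1) calls for control of $f_n$ in $L^3$. The closest results we know are the $L^p$ risk bounds of Viennet [20] and Dedecker and Merlevède [8] for non-recursive estimators, under β-mixing and β-dependence respectively. For bandwidth $n^{-\gamma}$ and coefficients of order $k^{-r}$, the $L^3$ bound of [8] tends to zero when $r>2\gamma$. Recently, Lovas and Tukora [14] obtained deviation bounds for median-of-means kernel estimators under α-mixing. These results give sufficient conditions. Our aim is to find exact ones, as Berbee [2] and Rio [16] did for strong laws for real sums.

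We use the following assumptions.

**A₁:** $K$ is a bounded symmetric probability density.

**A₂:** $\int\sup_{|v|<\eta}|K(u+v)-K(u)|\,du\to0$ as $\eta\to0$.

**A₃:** $\psi_n>0$, $\psi_n\to0$ and $n\psi_n\to\infty$.

**A₄:** The reference sequence $h_n>0$ is regularly varying with index $-\gamma$, where $0<\gamma\le1$, and $nh_n\to\infty$.

Assumption A₂ is not listed in [23]. It holds for every kernel of bounded variation, a property used in the integration by parts in that paper.

If $r$ observations coincide, they contribute about $(r/n)^3h_n^{-2}$ to $\int f_n^3$ at bandwidth $h_n$. The critical length of such a run is therefore

$$L_n=nh_n^{2/3}.$$

Our two conditions are stated in terms of this length:

$$\mathbf{C_1}:\quad\frac1{(nh_n)^2}\sum_{k\le L_n}k\,a(k)\to0,\qquad\qquad\mathbf{C_2}:\quad\sum_{n\ge1}\frac{a(L_n)}{L_n}<\infty.$$

Assume A₁–A₄, $K(0)>0$ and $\psi_n\asymp h_n$. Our main result, Theorems 2.5 and 2.6, is that each estimator of [23] is weakly consistent throughout $\mathcal M(a)$ if and only if C₁ holds. Each is strongly consistent throughout $\mathcal M(a)$ if and only if C₁ and C₂ both hold. For the bandwidth $n^{-1/2}$ used in [23], the exponent $6$ can thus be replaced by any number above $1/2$, but not by $1/2$. Neither $f$ nor its support needs to be bounded.

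Section 2 proves these results and gives an estimator that needs no mixing rate. Section 3 treats residual and past varextropy, and Section 4 treats the exponential AR(1) model.

## 2. Kernel estimators of varextropy

Let $\tilde f_n(X_i)=\frac1{n-1}\sum_{j\le n,\,j\ne i}K_{\psi_j}(X_i-X_j)$. The estimators of [23] are

$$\widehat{VJ}_1=\frac14\left[\frac1n\sum_{i=1}^n\tilde f_n(X_i)^2-\Big(\frac1n\sum_{i=1}^n\tilde f_n(X_i)\Big)^2\right],\tag{3}$$

$$\widehat{VJ}_2=\frac14\left[\int_0^\infty f_n^3-\Big(\int_0^\infty f_n^2\Big)^2\right].\tag{4}$$

Below, $\|\cdot\|_p$ is the norm of $L^p(\mathbb R)$, $B=\|f\|_3$, and $C$ denotes constants that do not depend on $n$. Standard facts on regular variation are taken from [4].

We begin with three lemmas. Part (a) of the first is due to Dehling and Philipp [9]. Part (b) follows by interpolation, a familiar method for such inequalities [5].

**Lemma 2.1.** *Let the σ-fields of $U$ and $V$ have mixing coefficient at most $\bar\alpha$. The following bounds hold with an absolute constant $C$.*

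*(a) If $U,V$ lie in the unit ball of a separable Hilbert space, then $|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\bar\alpha$.*

*(b) If $U,V$ are nonnegative random functions with $\|U\|_3\le1$ and $\|V\|_{3/2}\le1$, then $|E\int UV-\int EU\,EV|\le C\bar\alpha^{2/3}$.*

*Proof.* By approximation, let $U$ and $V$ take finitely many values, on partitions $(A_i)$ and $(A_j')$. The matrix $P(A_i\cap A_j')-P(A_i)P(A_j')$ has norm at most $4\bar\alpha$ from $\ell^\infty$ to $\ell^1$. Grothendieck's inequality gives (a).

For (b), we may also take the values to be simple functions. Put $u=U^3$, $v=V^{3/2}$ and

$$\Phi(z)=E\int u^zv^{1-z}-\int Eu^z\,Ev^{1-z},\qquad 0^z:=0.$$

This function is entire, and bounded on the strip $0\le\operatorname{Re}z\le1/2$. We have $|\Phi|\le2$ on $\operatorname{Re}z=0$, and $|\Phi|\le C\bar\alpha$ on $\operatorname{Re}z=1/2$ by (a). Apply the three-lines theorem at $z=1/3$. □

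**Lemma 2.2.** *Let $W_1,\dots,W_M$ be bounded real variables. Suppose that, for each $i$, the mixing coefficient of $(W_1,\dots,W_i)$ and $(W_{i+1},\dots,W_M)$ is at most $\bar\alpha$. Then, for $v>0$,*

$$P\Big(\sum(W_i-EW_i)>v\Big)\le CM\bar\alpha+Cv^{-2}\sum EW_i^2.$$

*Proof.* As in Volkonskii and Rozanov [21], repeated use of Lemma 2.1(a) shows that the characteristic function $\chi$ of the centred sum is within $CM\bar\alpha$ of the product of the individual ones. Hence $|1-\chi(t)|\le CM\bar\alpha+\frac12t^2\sum EW_i^2$. The probability is at most $\frac v2\int_{-2/v}^{2/v}(1-\chi(t))\,dt$. □

The third lemma adapts the stopping argument of Hoffmann-Jørgensen [12].

**Lemma 2.3.** *For finite integer intervals $I$, let $Z(I)$ be measurable with respect to $(X_j)_{j\in I}$, with $0\le Z(I)\le|I|/L$. Suppose that $Z$ is increasing under inclusion and subadditive on adjacent intervals. Then, for $u>0$,*

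$$P(Z(I)>4u)\le P(Z(I)>u)^2+\frac{2|I|}{uL}\,\alpha(uL).$$

*Proof.* The claim is trivial if $uL<1$. Otherwise cut $I$ into consecutive pieces $I_1,I_2,\dots$ of length $\lfloor uL\rfloor\ge uL/2$, the last possibly shorter. Let $\tau$ be the first $i$ with $Z(I_1\cup\dots\cup I_i)>u$.

If $Z(I)>4u$, then $Z(I_1\cup\dots\cup I_{\tau+1})\le3u$, so $Z(I_{\tau+2}\cup\cdots)>u$. For each of the at most $2|I|/(uL)$ possible values $i$, the probability of this event together with $\{\tau=i\}$ is at most $P(\tau=i)P(Z(I)>u)+\alpha(uL)$. Sum over $i$. □

The next proposition is the main estimate. It involves the mixing coefficients only up to the critical length.

**Proposition 2.4.** *Let $(X_j)$ be stationary with density $f\in L^3$. For positive integers $L=L(n)$, put*

$$N=\frac nL,\qquad w=\frac n{L^3}\int_0^Lx\alpha(x)\,dx,\qquad\rho=\frac n{L^6}\int_0^Lx^4\alpha(x)\,dx+\frac1{\log^2N}.$$

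*Suppose that $N\to\infty$ and $w\to0$. Let $G$ be a bounded probability density and let $b_{n,j}\ge\|G\|_\infty N^{-3/2}$. Then, for every $\varepsilon>0$,*

$$P\Big(\Big\|\frac1n\sum_{j=1}^nG_{b_{n,j}}(\cdot-X_j)\Big\|_3>B+\varepsilon\Big)=O(\rho).$$

*Proof.* Throughout, $n$ is large. Note that $\rho\to0$. Put $Y_j=n^{-1}G_{b_{n,j}}(\cdot-X_j)$ and $S_I=\sum_{j\in I}Y_j$. Since $\|Y_j\|_1=1/n$ and $\|Y_j\|_\infty\le N^{3/2}/n$, Hölder's and Young's inequalities give

$$\|Y_j\|_3\le\frac1L,\qquad\|Y_i\|_2\|Y_jY_k\|_2\le\frac1{L^3},\qquad\|EY_j\|_3\le\frac Bn.\tag{5}$$

Since $\alpha$ is nonincreasing,

$$N\alpha(cL)\le5c^{-5}\rho\qquad(0<c\le1).\tag{6}$$

*Step 1: short intervals.* Let $|I|\le L$ and $W=\|S_I\|_3^3\le1$. We show that, uniformly in $I$,

$$EW=o(1/N),\qquad EW^2\le C\rho/N.\tag{7}$$

For $i\le j\le k$ in $I$, split $E\int Y_iY_jY_k$ at the larger gap $r=\max(j-i,k-j)$. By Lemma 2.1(a) and (5), the error is at most $C\alpha(r)L^{-3}$. At most $L(2r+1)$ triples have a given $r$. Therefore

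$$EW\le C\int ES_I\,ES_I^2+\frac{Cw}N\le\frac{CB}N(EW)^{2/3}+\frac{Cw}N.$$

It follows that $EW\le C(N^{-3}+w/N)$.

Next apply Lemma 2.3 to $Z(I)=\|S_I\|_3$, and use $u^3P(Z>u)\le EW$:

$$EW^2\le C\int_0^1u^5P(Z>u)^2\,du+C\int_0^1u^4\alpha(uL)\,du\le C(EW)^2+\frac{C\rho}N.$$

This proves (7), because $1/N\le\rho$.

*Step 2: merging blocks.* Fix $0<\eta<1/2$ and an interval $J\subset\{1,\dots,n\}$. Cut $J$ into blocks of length $L$, the last possibly shorter. Let $J'$ be the union of the odd blocks, or of the even blocks, and put $\beta=B|J'|/n$. Steps 2 and 3 prove that, uniformly in $J$,

$$P(\|S_{J'}\|_3>\beta+6\eta)=O(\rho^{1/2}).\tag{8}$$

Let $V_1,\dots,V_M$ be the sums over the blocks of $J'$, padded with zeros so that $M$ is a power of two in $[N,2N)$. The mixing coefficient across any cut of this sequence is at most $\bar\alpha=\alpha(L)\le5\rho/N$. Let $m$ be a power of two in $[\log^4N,2\log^4N)$, and put $l^*=\log_2(M/m)$.

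For a dyadic interval $\Delta\subset\{1,\dots,M\}$ with halves $\Delta',\Delta''$, put $V_\Delta=\sum_{i\in\Delta}V_i$ and $\bar V_\Delta=V_\Delta\mathbf 1\{\|V_\Delta\|_3\le1\}$. Define

$$D_l=\sum_{|\Delta|=2^l}\int\bar V_{\Delta'}^{3/2}\bar V_{\Delta''}^{3/2},\qquad D=\sum_{l=1}^{l^*}D_l^{1/3}.$$

Pointwise, $E\bar V^{3/2}\le(E\bar V)^{3/4}(E\bar V^3)^{1/4}$. The Cauchy–Schwarz inequality then gives

$$\|E\bar V_\Delta^{3/2}\|_2^2\le\|EV_\Delta\|_3^{3/2}\le(B|\Delta|/N)^{3/2}.$$

By Lemma 2.1(a), and since $m^{-1/2}\le\rho$,

$$ED_l\le CN2^{-l}\big(\bar\alpha+(2^l/N)^{3/2}\big)\le C\rho\big(2^{-l}+2^{(l-l^*)/2}\big).$$

Minkowski's inequality yields $ED^3\le C\rho$.

Let $\Delta_1,\dots,\Delta_m$ be the dyadic intervals of length $2^{l^*}$. Put $U_i=V_{\Delta_i}$, $\Gamma_i=\sum_{j\in\Delta_i}\|V_j\|_3^3$ and $\theta=\rho^{1/12}$, and consider the event

$$\Omega_0=\Big\{D\le\theta,\quad\max_i\Gamma_i\le2\theta^3,\quad\sum_i\Gamma_i\le\eta^3\Big\}.$$

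By (7), $E\Gamma_i=o(1/m)$, and $1/m\le\theta^3$. Apply Lemma 2.2 to each $\Gamma_i$ and to their sum. Together with Markov's inequality for $D^3$, this gives

$$P(\Omega_0^c)\le C(\rho\theta^{-3}+M\bar\alpha+\rho\theta^{-6}+\rho\eta^{-6})=O(\rho^{1/2}).$$

We now bound the merged sums through minima of adjacent halves, in the manner of Billingsley's maximal inequalities [3]. Put $Q_l=(\sum_{|\Delta|=2^l}\|V_\Delta\|_3^3)^{1/3}$. For $x,y\ge0$,

$$x+y=\max(x,y)+\min(x,y)\le(x^3+y^3)^{1/3}+(xy)^{1/2}.$$

Hence $Q_l\le Q_{l-1}+D_l^{1/3}$ whenever $Q_{l-1}\le1$. On $\Omega_0$, induction gives $Q_l\le\eta+\theta\le2\eta$ for all $l\le l^*$, so no truncation is active. The same recursion inside $\Delta_i$ gives $\|U_i\|_3\le\Gamma_i^{1/3}+D$. Thus, on $\Omega_0$,

$$\max_i\|U_i\|_3\le3\theta,\qquad\big\|\max_iU_i\big\|_3\le Q_{l^*}\le2\eta.\tag{9}$$

*Step 3: the last $m$ blocks.* Put $\bar U_i=\bar V_{\Delta_i}$. Let $p=\lceil c\log(1/\rho)\rceil$, with $c$ so large that $(B/(B+\eta))^{3p}\le\rho$. Define

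$$H=\sum\prod_{s=1}^p\int\bar U_{i_s}\bar U_{j_s}\bar U_{k_s},$$

where the sum runs over all ordered $3p$-tuples of distinct indices.

In the expectation of one term, replace the $\bar U_i$ by their means one at a time, in increasing order of $i$. At each stage $\bar U_i$ is integrated against a nonnegative function of later blocks whose $L^{3/2}$ norm is at most one. By Lemma 2.1(b), each replacement costs at most $C\bar\alpha^{2/3}$. Since $\|\sum E\bar U_i\|_3\le\beta$,

$$EH\le\beta^{3p}+Cp\,m^{3p}\bar\alpha^{2/3}.\tag{10}$$

For nonnegative numbers,

$$\sum_{i,j,k\text{ distinct}}x_ix_jx_k\ge\Big(\sum x_i-2\max x_i\Big)_+^3.$$

Use this to sum out the $p$ triples in $H$ successively. At each stage at most $3p$ indices are excluded. By (9), on $\Omega_0$,

$$H\ge\big(\|S_{J'}\|_3-9p\theta-4\eta\big)_+^{3p}.$$

Since $p\theta\to0$, Markov's inequality and (10) give

$$P(\Omega_0,\ \|S_{J'}\|_3>\beta+6\eta)\le\rho+Cp(m/\eta)^{3p}\bar\alpha^{2/3}.$$

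Both $p$ and $\log m$ are $O(\log\log N)$, and $\bar\alpha\le1/N$. The last term is therefore $O(N^{-1/2})=O(\rho)$, which proves (8).

*Step 4: squaring the bound.* Let

$$Z(I)=\max_{J\subset I}\big(\|S_J\|_3-B|J|/n\big),$$

the maximum being over intervals, including the empty one. This function satisfies the hypotheses of Lemma 2.3.

Every $J$ lies in an interval that is a union of cells of a grid of mesh $\lceil\eta n\rceil$ and is longer by at most $2\eta n$. There are $O(\eta^{-2})$ such intervals. As $Y_j\ge0$, applying (8) to their odd and even parts gives

$$P(Z(\{1,\dots,n\})>u)=O(\rho^{1/2}),\qquad u=(12+2B)\eta.$$

Choose $\eta$ so that $4u\le\min(\varepsilon,1)$. Lemma 2.3 and (6) now give $P(Z(\{1,\dots,n\})>4u)=O(\rho)$. □

Under A₄, the function $\Lambda(x)=\#\{n:L_n\le x\}$ is regularly varying with index $3/(3-2\gamma)\in(1,3]$, and $\Lambda(L_n)\sim n$. Grouping the $L_n$ into dyadic ranges shows that C₂ is equivalent to

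$$\int_1^\infty a(x)\Lambda(x)x^{-2}\,dx<\infty.\tag{11}$$

**Theorem 2.5.** *Assume A₁–A₄ and $\psi_n\ge ch_n$ for some $c>0$. Let $(X_j)\in\mathcal M(a)$. Under C₁,*

$$\|f_n-f\|_p\to0\quad(1\le p\le3),\qquad\widehat{VJ}_1\to VJ(X),\qquad\widehat{VJ}_2\to VJ(X)$$

*in probability. Under C₁ and C₂, these limits hold almost surely.*

*Proof.* We use the following fact. Suppose that probability densities $g_n$ satisfy

$$\int\phi g_n\to\int\phi f\ \text{ for all }\phi\in C_c(\mathbb R),\qquad\limsup\|g_n\|_3\le B.\tag{12}$$

Then $g_n\to f$ in $L^3$ by the Radon–Riesz property. Convergence in $L^1$ follows from Scheffé's lemma, and convergence for the exponents in between follows by interpolation.

*Step 1: the densities.* Since $\min_{j\le n}h_j\sim h_n$, there is $c_0>0$ with $\psi_j\ge c_0h_n$ for all $j\le n$. Let $g_n$ be either of the following:

- the estimator (2), with any bounded probability density as kernel;
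- the box estimator $(2n\delta_n)^{-1}\sum_{i\le n}\mathbf 1\{|x-X_i|<\delta_n\}$, where $\delta_n$ is a positive constant times $h_n$.

An α-mixing sequence is ergodic, and the bandwidths tend to zero. Hence the first part of (12) holds almost surely.

Apply Proposition 2.4 with $L=\lfloor c'L_n\rfloor$, for a small constant $c'$. Condition C₁ gives $w\to0$, so

$$P(\|g_n\|_3>B+\varepsilon)=O(\rho_n),\qquad\rho_n=\frac n{L_n^6}\int_0^{L_n}x^4a(x)\,dx+\frac1{\log^2(n+1)}\to0.$$

By passing to almost surely convergent subsequences, we obtain $g_n\to f$ in $L^p$ in probability.

Now assume C₂ as well. For large $x$ we have $\sum_{n:L_n\ge x}L_n^{-6}\le C\Lambda(x)x^{-6}$. Fubini's theorem and (11) give $\sum\rho_n/n<\infty$. Fix $q>1$, and for large $k$ let $n_k$ minimize $\rho_n$ over $[q^k,q^{k+1})$. Then $\sum\rho_{n_k}<\infty$ and $n_{k+1}\le q^2n_k$.

Let $n_k\le n\le n_{k+1}$. In the recursive case, $g_n\le q^2g_{n_{k+1}}$. In the box case, $g_n\le(q^4+o(1))g'_{n_{k+1}}$, where $g'_n$ is the box estimator with half-width $\max_{n/q^2\le i\le n}\delta_i$. The proposition applies to $g'_n$ too.

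The Borel–Cantelli lemma gives $\limsup\|g_n\|_3\le q^4B$ almost surely. Letting $q\downarrow1$ proves (12) almost surely. This establishes the assertions for $f_n$ and $\widehat{VJ}_2$.

*Step 2: the estimator $\widehat{VJ}_1$.* Let $K^+(u)$ and $K^-(u)$ be the supremum and infimum of $K$ on $(u-\eta,u+\eta)$. By A₂, their integrals $\lambda^\pm$ tend to one as $\eta\to0$. Let $f_n^\pm$ be (2) with kernel $K^\pm$, and let $g_n$ be the box estimator with $\delta_n=\eta c_0h_n$.

If $|x-X_i|<\delta_n$, then $f_n^-(x)\le f_n(X_i)\le f_n^+(x)$. Hence, for $r=1,2$,

$$\int(f_n^-)^rg_n\le\frac1n\sum_{i=1}^nf_n(X_i)^r\le\int(f_n^+)^rg_n.$$

By Step 1, the outer terms converge to $(\lambda^\mp)^r\int f^{r+1}$, in the appropriate mode. Letting $\eta\to0$ shows that the middle term converges to $\int f^{r+1}$. Finally,

$$\tilde f_n(X_i)=\frac n{n-1}f_n(X_i)+O\Big(\frac1{nh_n}\Big)$$

uniformly in $i\le n$, which completes the proof. □

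The next theorem shows that neither condition can be weakened, even for the uniform density. Sequences with long constant runs are a classical source of counterexamples under mixing; see [2].

**Theorem 2.6.** *Assume A₁, A₃ and $K(0)>0$. In (a) and (b), assume also A₄ and $\psi_n=O(h_n)$. Each sequence below has the uniform distribution on $[0,1]$ as its marginal, so that $VJ(X)=0$.*

*(a) If C₁ fails, there is a sequence in $\mathcal M(a)$ for which neither estimator tends to zero in probability.*

*(b) If C₂ fails, there is a sequence in $\mathcal M(a)$ for which $\limsup\widehat{VJ}_i=\infty$ almost surely, $i=1,2$.*

*(c) For every bandwidth satisfying A₃, there is a stationary α-mixing sequence for which $\limsup\widehat{VJ}_i=\infty$ almost surely, $i=1,2$.*

*Proof.* In (c), put $h_n=\max_{n/4<j\le n}\psi_j$ and $L_n=nh_n^{2/3}$. In all three cases, $\psi_j\le Ch_n$ for $n/4<j\le n$, while $L_n\to\infty$ and $L_n=o(n)$.

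*Construction.* Let $R$ be a positive integer variable with $E[R;R\ge2]\le1/4$. Let $(R_t)_{t\in\mathbb Z}$ be independent copies of $R$, and let $(\xi_t)$ be independent uniform variables, independent of $\mathcal R=\sigma(R_t,t\in\mathbb Z)$. Define

$$X_j=\xi_{t(j)},\qquad t(j)=\min\{t\le j:t+R_t>j\}.$$

The minimum exists almost surely because $ER<\infty$. The sequence is stationary with uniform marginal.

The variables $(X_j)_{j\ge k}$ agree with those built from the indices $t\ge1$ alone, unless $t+R_t>k$ for some $t\le0$. That event has probability at most $E(R-k)_+$. Therefore

$$\alpha(k)\le2E(R-k)_+.\tag{13}$$

Call $t$ *free* if $s+R_s\le t$ for all $s<t$. This event is independent of $R_t$ and has probability at least $3/4$. A free time starts a run of $R_t$ equal observations, and these runs are disjoint. Call $t$ *single* if it is free and $R_t=1$, an event of probability at least $9/16$. By the ergodic theorem, almost surely for all large $n$, at least half of the times $1,\dots,n$ are single.

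*A lower bound for the estimators.* We can write $4\widehat{VJ}_i$ as the variance $\sigma^2$ of a function $g\ge0$ under a probability measure $\nu$:

- for $i=1$, $\nu$ is uniform on $\{1,\dots,n\}$ and $g(t)=\tilde f_n(X_t)$;
- for $i=2$, $\nu=f_n(x)\,dx$ and $g=f_n\mathbf 1_{(0,\infty)}$.

Let $\nu'\le\nu$ be the part contributed by the single times, and put $T_n=\int g\,d\nu'$. Given $\mathcal R$, an observation at a single time is uniform and independent of all the others. Each off-diagonal term of $T_n$ thus involves a kernel expression of conditional mean at most one. The diagonal terms, present when $i=2$, total at most $\|K\|_\infty n^{-2}\sum_{t\le n}\psi_t^{-1}\to0$. Hence $E[T_n\mid\mathcal R]\le2$ for large $n$.

When $\nu'$ has mass at least $1/2$, we have $\frac12\int g\,d\nu\le T_n+\sigma$. It follows that $(\int g^2d\nu)^{1/2}\le2T_n+3\sigma$.

A run of $r\ge2$ equal observations inside $(n/4,n]$ contributes at least $c_1r^3/L_n^3$ to $\int g^2d\nu$, where $c_1>0$ does not depend on the law of $R$. For $i=1$, this holds because $g\ge(r-1)K(0)/(Cnh_n)$ on the run. For $i=2$, the run puts mass at least $r/(4n)$ on an interval of length $Ch_n$ to the right of its value, and Hölder's inequality applies. Contributions of different runs add up in these lower bounds.

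Put

$$\Sigma_n=L_n^{-3}\sum_{n/4<t\le n/2}\mathbf 1\{t\text{ free},\,R_t\ge2\}\min(R_t,n/2)^3.$$

Whenever at least half of the times up to $n$ are single, we obtain

$$(c_1\Sigma_n)^{1/2}\le2T_n+6\,\widehat{VJ}_i^{\,1/2}.\tag{14}$$

For (a) and (b), put $d_r=a(r-1)-a(r)$. Given $A\ge1$, choose $r_0\ge2$ with $Aa(r_0-1)\le1/4$. Set $P(R=r)=Ad_r/r$ for $r\ge r_0$, and put the remaining mass at $1$. By (13), the sequence belongs to $\mathcal M(a)$.

*Part (a).* Let $v_n=nL_n^{-3}\sum_{2\le r\le L_n}r^2d_r$. Suppose that $v_n\to0$. Then $\sum_{2\le r\le x}r^2d_r=o(x^3/\Lambda(x))$, and so $a(x)-a(2x)=o(x/\Lambda(x))$. Since $x/\Lambda(x)$ has negative index, summing over $x,2x,4x,\dots$ gives $a(x)=o(x/\Lambda(x))$. Consequently

$$\sum_{k\le x}ka(k)\le\sum_{2\le r\le x}r^2d_r+x^2a(x)=o(x^3/\Lambda(x)),$$

which is C₁. Therefore $\limsup v_n>0$.

The variable $L_n^{-3}\sum_{n/4<t\le n/2}R_t^3\mathbf 1\{2\le R_t\le L_n\}$ is a sum of independent terms in $[0,1]$. Its mean satisfies $\mu_n\ge\frac A5(v_n-o(1))$. Choose $A$ so large that $\mu_n\ge\max(1,300/c_1)$ along a subsequence.

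The part of this sum over free times is at most $\Sigma_n$. It has mean at least $3\mu_n/4$ and second moment at most $2\mu_n^2$. The Paley–Zygmund inequality gives $P(c_1\Sigma_n\ge100)\ge9/128$. Also $P(T_n\le4\mid\mathcal R)\ge1/2$. By (14),

$$P(\widehat{VJ}_i\ge1/9)\ge9/256-o(1)$$

along the subsequence.

*Parts (b) and (c).* Put $L_n^*=\max_{j\le n}L_j=o(n)$. We first arrange that

$$\sum_{t\ge1}P(R\ge ML_{2t}^*)=\infty\qquad\text{for every }M>0.\tag{15}$$

In (b), take $A=1$. The integral in (11) diverges and equals $\sum_{r\ge2}d_r\int_1^r\Lambda(x)x^{-2}dx$. By Karamata's theorem, $\sum d_r\Lambda(r)/r=\infty$, so $E\Lambda(R)=\infty$. Since $L_{2t}^*\le CL_t$ and $\Lambda$ is regularly varying, (15) follows.

In (c), choose $t_k$ increasing so fast that the integers $r_k=\lceil kL^*_{2t_k}\rceil+1$ satisfy $\sum r_k/t_k\le1/4$. Give $R$ mass $1/t_k$ at $r_k$, and put the remainder at $1$. Every $k\ge M$ contributes at least one to the series (15).

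The terms of (15) are nonincreasing, and the free times have positive density. By summation by parts, the series restricted to free times still diverges almost surely. Lévy's conditional Borel–Cantelli lemma gives infinitely many free $t$ with $R_t\ge ML_{2t}^*$. For large such $t$, we have $\Sigma_{2t}\ge M^3$.

Hence there are $\mathcal R$-measurable times $n_k\to\infty$ with $\Sigma_{n_k}\to\infty$. The conditional Fatou lemma gives $\liminf T_{n_k}<\infty$ almost surely, and (14) completes the proof. □

**Corollary 2.7.** *Assume A₁, A₂ and $K(0)>0$. The following statements hold for each of $\widehat{VJ}_1$ and $\widehat{VJ}_2$.*

*(a) Let $\psi_n\asymp n^{-\gamma}$ with $0<\gamma<1$, and put $\kappa=2\gamma/(3-2\gamma)$. The estimator is weakly consistent throughout $\mathcal M(a)$ if and only if $a(k)=o(k^{-\kappa})$. It is strongly consistent throughout $\mathcal M(a)$ if and only if $\sum k^{\kappa-1}a(k)<\infty$.*

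*(b) If $\sum ka(k)<\infty$, the estimator is strongly consistent throughout $\mathcal M(a)$ for every bandwidth satisfying A₃. If the series diverges, even weak consistency fails for some such bandwidth and some sequence in $\mathcal M(a)$.*

*Proof.* (a) Take $h_n=n^{-\gamma}$. Then $\Lambda(x)\sim x^{1+\kappa}$ with $0<\kappa<2$. Condition C₁ reads $x^{\kappa-2}\sum_{k\le x}ka(k)\to0$, which is equivalent to $a(k)=o(k^{-\kappa})$. Condition (11) is the stated series condition, and it implies C₁ by monotonicity.

(b) Every positive sequence $u_n\to\infty$ has a slowly varying minorant $\ell_n\to\infty$. For example, take $\ell_1=\inf_ju_j$ and $\ell_{n+1}=\min(\inf_{j>n}u_j,\ \ell_n+1/n)$. With $h_n=\ell_n/n$, assumption A₄ holds and $L_n\ge n^{1/3}$ eventually.

If $\sum ka(k)<\infty$, take $u_n=n\psi_n$. Then C₁ is immediate, and (11) holds because $\Lambda(x)=O(x^3)$. If the series diverges, take $u_n^2=\sum_{k\le n^{1/3}}ka(k)$ and $\psi_n=h_n$. Then C₁ fails. □

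Part (b) contains Theorem 2.1 of [23] for kernels satisfying A₂ and $K(0)>0$; by Theorem 2.5, the latter restriction is not needed for sufficiency. Part (a), with $\gamma=1/5$, shows that Theorem 2.2 of [23], which is stated without a mixing rate, requires an additional hypothesis.

By Theorem 2.6(c), no bandwidth satisfying A₃ makes (3) or (4) strongly consistent for all α-mixing sequences. This obstruction disappears if the weights are changed as well. Let $\varphi$ be the standard normal density, and put

$$s_n=\sum_{j=1}^n\frac1j,\qquad b_j=s_j^{-1/2},\qquad f_n^*(x)=\frac1{s_n}\sum_{j=1}^n\frac1j\,\varphi_{b_j}(x-X_j).$$

This estimator is still recursive. Let $\widehat{VJ}_3$ be (4) with $f_n^*$ in place of $f_n$. With harmonic weights, the estimates from the future and from the past nearly coincide. The reason is the $L^2$ bound for the ergodic Hilbert transform (Cotlar [7]), which we prove in the form needed.

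**Theorem 2.8.** *For every stationary α-mixing sequence of nonnegative variables with density $f\in L^3$, almost surely $\|f_n^*-f\|_p\to0$ for $1\le p\le3$, and $\widehat{VJ}_3\to VJ(X)$.*

*Proof.* Cesàro convergence implies convergence of harmonic averages, so the first part of (12) holds almost surely. It remains to bound the norm.

Fix $q>1$ and let $n_k=\min\{n:s_n\ge q^k\}$. For large $k$, put

$$F_k^\pm=\frac1{s_{n_k}}\sum_{j=k}^{n_k}\frac1j\,\varphi_{b_j}(\cdot-X_{\pm j}),\qquad d_k(u,v)^2=\frac{\|u-v\|_2^2}{b_{n_k}}.$$

Then $\|f^*_{n_k}-F_k^+\|_3\le s_kb_k^{-2/3}/s_{n_k}\to0$ and $\|EF_k^+\|_3\le B$. All values $u,v$ of $F_k^\pm$ lie between $0$ and $1/b_{n_k}$, so $\|u-v\|_3^3\le d_k(u,v)^2$.

*Step 1: past and future are close.* For real $\omega$, the numbers $c_j=e^{-b_j^2\omega^2/2}$ are nondecreasing in $j$. The partial sums of $\sum\sin(jt)/j$ are uniformly bounded. The spectral theorem for the stationary sequence $e^{i\omega X_j}$ and summation by parts give

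$$E\Big|\sum_{j=k}^{n_k}\frac{c_j}j\big(e^{i\omega X_j}-e^{i\omega X_{-j}}\big)\Big|^2\le\sup_t\Big|2\sum_{j=k}^{n_k}c_j\frac{\sin jt}j\Big|^2\le Cc_{n_k}^2.$$

Integrating in $\omega$ and using Plancherel's identity, we obtain

$$E\,d_k(F_k^+,F_k^-)^2\le C(b_{n_k}s_{n_k})^{-2}\le Cq^{-k}.\tag{16}$$

*Step 2: a bound in probability.* The kernel $\exp(-d_k^2)$ is positive definite, so it is an inner product of unit vectors in a separable Hilbert space. By (16) and Lemma 2.1(a),

$$E\exp\big(-d_k(F_k^+,\tilde F_k^-)^2\big)\ge1-Cq^{-k}-C\alpha(k)\to1,$$

where $\tilde F_k^-$ is an independent copy of $F_k^-$. Hence there are deterministic values $u_k$ of $F_k^-$, and numbers $\varepsilon_k\to0$, such that the events $\Omega_k=\{\|F_k^+-u_k\|_3\le\varepsilon_k\}$ have probability tending to one. Since $F_k^+\ge0$,

$$\|u_k\|_3\le\|E[F_k^+\mid\Omega_k]\|_3+\varepsilon_k\le B/P(\Omega_k)+\varepsilon_k.$$

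With $\zeta_k^\pm=\|F_k^\pm\|_3$, we conclude that $P(\zeta_k^+>\lambda)\to0$ for every $\lambda>B$.

*Step 3: an almost sure bound.* By (16), $\sum E|\zeta_k^+-\zeta_k^-|<\infty$. Fubini's theorem shows that, for almost every $\lambda>B$,

$$\delta_k:=\sum_{i\ge k}P\big(\{\zeta_i^+>\lambda\}\,\triangle\,\{\zeta_i^->\lambda\}\big)\to0.$$

Fix such a $\lambda$. Put $A^\pm_{k,l}=\bigcup_{k\le i\le l}\{\zeta_i^\pm>\lambda\}$ and $p_{k,l}=P(A^+_{k,l})$. These two events differ with probability at most $\delta_k$. One depends on times at least $k$, and the other on times at most $-k$. Hence

$$p_{k,l}(1-p_{k,l})\le\alpha(k)+2\delta_k.$$

For large $k$, this excludes $p_{k,l}\in[1/3,2/3]$. By Step 2, both $p_{k,k}$ and all increments of $p_{k,l}$ in $l$ are below $1/3$. Thus $p_{k,l}<1/3$ for every $l$, and

$$\sup_lp_{k,l}\le\tfrac32(\alpha(k)+2\delta_k)\to0.$$

It follows that $\limsup\zeta_k^+\le B$ almost surely.

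Finally, $f_n^*\le(q+o(1))f^*_{n_{k+1}}$ for $n_k\le n\le n_{k+1}$. Letting $q\downarrow1$ proves (12). □

The convergence of $f_n^*$ itself cannot be extended to all ergodic sequences, since Adams and Nobel [1] showed that no density estimator is consistent on that class.

## 3. Residual and past varextropy

Let $X_{[t]}$ denote $X$ conditioned on $X\le t$, and let $X_{(t)}$ denote $X-t$ conditioned on $X\ge t$. Their varextropies are

$$VJ(X_{[t]})=\frac{\int_0^tf^3}{4F(t)^3}-\frac{(\int_0^tf^2)^2}{4F(t)^4},\qquad VJ(X_{(t)})=\frac{\int_t^\infty f^3}{4(1-F(t))^3}-\frac{(\int_t^\infty f^2)^2}{4(1-F(t))^4}.$$

The estimators of [23] replace $f$ by $f_n$ and $F(t)$ by $\int_0^tf_n$. That paper states their convergence in probability at a fixed $t$. We obtain uniform convergence.

**Theorem 3.1.** *Assume the hypotheses of Theorem 2.5, including C₁ and C₂. For every $0<\varepsilon<1$, almost surely,*

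$$\sup_{t:F(t)\ge\varepsilon}\big|\widehat{VJ}(X_{[t]})-VJ(X_{[t]})\big|\to0,\qquad\sup_{t\ge0:F(t)\le1-\varepsilon}\big|\widehat{VJ}(X_{(t)})-VJ(X_{(t)})\big|\to0.$$

*Under C₁ alone, the limits hold in probability. With $f_n^*$ in place of $f_n$, they hold almost surely under the hypotheses of Theorem 2.8.*

*Proof.* For $r=1,2,3$, convergence of $f_n$ in $L^r$ gives $\|f_n^r-f^r\|_1\to0$. All the integrals in the estimators therefore converge uniformly in $t$. On the indicated sets the limiting denominators are bounded away from zero. The same argument applies to $f_n^*$. □

At $t=0$ the residual estimator equals $\widehat{VJ}_2$. By Theorem 2.6, the conditions for its uniform consistency throughout $\mathcal M(a)$ are therefore also necessary when $\psi_n\asymp h_n$ and $K(0)>0$.

## 4. Application to the exponential AR(1) model

The simulations in [23] use the model $X_i=\phi X_{i-1}+\epsilon_i$, where $0<\phi<1$ and the innovations are independent exponential variables with mean $\theta$. Its support is unbounded, so the strong consistency theorem of that paper does not cover it.

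The stationary density is bounded by $1/\theta$, and hence belongs to $L^3$. Shifting an exponential variable by $x$ changes its law by at most $|x|/\theta$ in total variation. Let $X_0'$ be an independent copy of $X_0$. The Markov property gives

$$\alpha(k)\le\frac{\phi^k}{\theta}E|X_0-X_0'|\le\frac{2\phi^k}{1-\phi}.$$

By Corollary 2.7(b), both estimators are strongly consistent for the Gaussian kernel and every bandwidth satisfying A₃. This includes the choice $\psi_j=j^{-1/2}$ of [23].

The conclusion also holds when the chain starts from a fixed $X_0\ge0$, as in those simulations. Indeed, the stationary density is positive on $(0,\infty)$, so the law of $(X_1,X_2,\dots)$ is then absolutely continuous with respect to the stationary law.

## 5. Conclusion

Under A₁–A₄, with $K(0)>0$ and $\psi_n\asymp h_n$, conditions C₁ and C₂ give the exact mixing rates for weak and strong consistency of the estimators (3) and (4). Finite varextropy is the only requirement on the density. Necessity refers to the whole class $\mathcal M(a)$, and an individual sequence may behave better than its mixing rate suggests.

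For slowly varying bandwidths we have not found the exact criterion. In that case Theorem 2.5 shows that every polynomial rate suffices, and Theorem 2.6(c) shows that α-mixing alone does not. The harmonically weighted estimator needs no mixing rate, but it uses the data inefficiently and is mainly of theoretical interest.
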